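\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\setlist[enumerate]{label=(\alph*),itemsep=1pt,topsep=3pt}

\begin{document}

\title{On the Minimal Controllability of Regular Majority Networks:\\ The Sharp Fraction $1/4$ in Degree Three\\ and a New Upper Bound in Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a majority Boolean network (BN), every node adopts the state held by most of its inputs. Fok, Wong and Ching recently proved that such a network needs linearly many control nodes when its dependency graph is regular. In degree three their bound is about $0.028n$, where $n$ is the number of nodes. We first prove that every controllable majority BN with a $3$-regular dependency graph has at least $n/4$ control nodes. For every $n\ge3$, this is optimal up to an additive constant. We then show that the fraction $1/4$ does not persist in large degree. For every $\varepsilon>0$ and all sufficiently large odd $K$, some majority BN with a $K$-regular dependency graph is controllable from at most a fraction $1/7+\varepsilon$ of its nodes. In the previous construction, this fraction tends to $1/2$.
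\end{abstract}

\section{Introduction}

Boolean networks (BNs) go back to Kauffman's work on gene regulation \cite{Kauffman}. A basic question in their control theory is how many nodes must be manipulated so that any state can be steered to any other. Weiss et al.\ studied this minimal controllability problem for conjunctive BNs \cite{Weiss}. Sun et al.\ studied it under degree constraints and showed, for example, that AND networks without negation need $n/3$ of their $n$ nodes when the dependency graph is $2$-regular \cite{Sun}.

This paper concerns the majority rule. For odd $K=2k+1\ge3$, let $\gamma_K$ be the infimum of the fraction of control nodes over all controllable majority BNs with $K$-regular dependency graphs. Fok, Sun, Akutsu and Ching constructed networks showing that $\gamma_{2k+1}\le k/(2k+2)$ \cite{FSAC}. Fok, Wong and Ching identified $1-\gamma_K$ with the supremum of the fraction of update functions that can jointly form a surjective map. They deduced by a probabilistic argument that $\gamma_{2k+1}\ge d_{2k+1}$, for an explicit constant $d_{2k+1}$ of order $k^{-3}$ \cite{FWC}. We know of no better published bounds. In the smallest case they give $0.028\le\gamma_3\le0.25$.

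We make two contributions, which show how far the lower bound of \cite{FWC} can be improved. Firstly, we prove that
\[
\gamma_3=\tfrac14,
\]
and we determine the least possible number of control nodes in degree three up to an additive constant (Corollary \ref{cor:main}). Secondly, we prove that
\[
\limsup_{k\to\infty}\gamma_{2k+1}\le\tfrac17
\]
(Corollary \ref{cor:large}). Thus the best networks of large degree need a smaller fraction of control nodes than any network of degree three.

The lower bound comes from a structural analysis of surjective maps built from ternary majorities. Prescribing the outputs of such a map gives a 2-SAT instance, and we use the usual chains of implications \cite{APT}. The closest earlier use of this idea is by Kuntewar and Sarma \cite{KS}. They colour the edges of a hypergraph to find points outside the range of a majority circuit with more outputs than inputs, and their $\mathcal X$-cycles are essentially the obstruction in our Lemma \ref{lem:even}(b). Here we must find obstructions as soon as the number of outputs exceeds three quarters of the number of inputs. The upper bound extends a device of \cite{FSAC}, where a negation is obtained by omitting one variable from a sum that vanishes. Vanishing sums are also used by Mertens and Engel to enlarge shattered sets \cite{ME}, and choosing among several encodings to make a sum vanish is familiar from balanced codes \cite{Knuth}.

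Section \ref{sec:prelim} gives the definitions and the link between controllability and surjectivity. Section \ref{sec:forcing} develops the forcing arguments. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} gives the construction. Section \ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write Boolean values as $\pm1$, so that the majority of an odd number of values is the sign of their sum. A BN with nodes $x_1,\dots,x_n$, update rule $F=(f_1,\dots,f_n)$ and control-node set $U$ evolves by
\[
x_i(t+1)=f_i(\mathbf x(t))\quad(x_i\notin U),\qquad
x_i(t+1)=u_i(t)f_i(\mathbf x(t))\quad(x_i\in U),
\]
where the signals $u_i(t)\in\{\pm1\}$ are arbitrary. It is \emph{controllable} if suitable signals lead from every state to every other state.

\begin{definition}[\cite{FSAC,FWC}]
Let $K\ge3$ be odd. A map $\{\pm1\}^n\to\{\pm1\}^m$ is an incomplete $K$-$K$-MAJORITY function if each output is the majority of $K$ distinct inputs and each input is used by at most $K$ outputs. A $K$-$K$-MAJORITY-BN is a BN whose update rule is such a map with $m=n$; self-loops are allowed. We let $\gamma_K$ be the infimum of $|U|/n$ over all controllable $K$-$K$-MAJORITY-BNs.
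\end{definition}

The next proposition is essentially \cite[Theorems 4.3 and 4.6]{FWC}. We include a proof of the form that we need.

\begin{proposition}\label{prop:link}
\leavevmode
\begin{enumerate}
\item In a controllable $K$-$K$-MAJORITY-BN, the update functions of the nodes outside $U$ form a surjective incomplete $K$-$K$-MAJORITY function.
\item If there is a surjective incomplete $K$-$K$-MAJORITY function with $n$ inputs and $m<n$ outputs, then $\gamma_K\le1-m/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Every state can be reached from a different state, so it has a predecessor.

(b) After taking $K$ disjoint copies, we may assume that $n-m\ge K$. List the inputs, writing an input that is used $d$ times in $K-d$ consecutive places. Deal this list cyclically to $n-m$ new outputs. Each of them receives $K$ distinct inputs. We obtain the update rule $F$ of a $K$-$K$-MAJORITY-BN whose restriction to a set $W$ of $m$ outputs is surjective.

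Arrange layers $0,\dots,s-1$ of $n$ nodes in a cycle, and update each layer by applying $F$ to the preceding one. Control all of layer $0$ and the nodes outside $W$ in the other layers. Given a target $z_i$ for layer $i$, choose $z_{i-1},\dots,z_0$ so that $F(z_{l-1})$ agrees with $z_l$ on $W$. The signals can put layer $l$ in state $z_l$ at time $s-i+l$, for $l=0,\dots,i$. Different values of $i$ use each layer at different times, so all targets can be met at time $s$. The fraction of control nodes tends to $1-m/n$ as $s\to\infty$.
\end{proof}

\begin{theorem}[{\cite[Theorem 3.17]{FSAC}}]\label{thm:old}
For all integers $k,q\ge1$, some $(2k+1)$-$(2k+1)$-MAJORITY-BN with $(2k+2)q$ nodes is controllable with $2k+2+(q-1)k$ control nodes.
\end{theorem}

\section{Forcing in Wiring Graphs}\label{sec:forcing}

In this section, we express surjectivity in degree three as a graph property that passes to subgraphs, and we derive its consequences for cycles.

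\begin{definition}
A wiring graph is a finite simple bipartite graph of maximum degree at most three, whose two vertex classes are called gates and variables. A colouring gives values $y(g)\in\{\pm1\}$ to some of the gates. An assignment $x$ of values $\pm1$ to the variables satisfies the colouring if every coloured gate $g$ has at most one neighbour of value $-y(g)$. The graph is surjective if every colouring can be satisfied.
\end{definition}

Joining each output of a surjective incomplete $3$-$3$-MAJORITY function to its inputs gives a surjective wiring graph. Every subgraph of a surjective wiring graph is surjective.

Suppose that a neighbour of an uncoloured gate $g$ is known to have value $c$. If we colour $g$ with $-c$, all its other neighbours must have value $-c$. We call this \emph{propagating} through $g$. Propagating along a path with $r$ gates multiplies the value by $(-1)^r$.

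A set of gates \emph{pins} a variable if some colouring of these gates determines its value. A gate of degree three is \emph{major}. A wiring graph is \emph{light} if no gate has degree three within a $2$-connected subgraph. A cycle is \emph{even} or \emph{odd} according to its \emph{number of gates}. In particular, a cycle of length four is even.

\begin{lemma}\label{lem:pin}
In a surjective wiring graph, the following statements hold.
\begin{enumerate}
\item Two disjoint sets of gates cannot pin the same variable.
\item A colouring that leaves a major gate uncoloured cannot determine all three of its neighbours.
\item The gates of an odd cycle pin each variable of the cycle.
\item The gates of a connected subgraph $Q$ that is not light pin each variable of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Negating a colouring negates the pinned value, so the two sets could force opposite values.

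(b) Otherwise, colour the gate with the opposite of the majority of its neighbours.

(c) Propagate the hypothesis $x(v)=1$ once around the cycle. It yields $x(v)=-1$, so the resulting colouring forces $x(v)=-1$.

(d) Some gate $g$ has degree three in $Q$ and leaves $Q-g$ connected. Propagate the hypothesis $x(v)=1$ along a spanning tree of $Q-g$. Colour $g$ with the opposite of the majority of the three resulting values. This colouring forces $x(v)=-1$.
\end{proof}

An \emph{ear} of a cycle $C$ is a path that joins two vertices of $C$ and has no edge or inner vertex on $C$. It is a \emph{gate ear} if both ends are gates, a \emph{variable ear} if both are variables, and a \emph{mixed ear} otherwise. An ear forms a cycle with each of the two arcs between its ends. Let $C$ be even. For a mixed ear, these two cycles have opposite parities. For any other ear they have the same parity, which we call the parity of the ear.

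\begin{lemma}\label{lem:even}
Let $C$ be an even cycle in a surjective wiring graph.
\begin{enumerate}
\item Colour the gates of $C$ alternately. In every satisfying assignment, the variables of $C$ alternate in value, and the third neighbour of each major gate $g$ of $C$ has value $y(g)$.
\item Every gate ear of $C$ is odd.
\item Any two odd variable ears of $C$ have a common gate.
\item Replacing two disjoint arcs of $C$ by two disjoint odd ears gives an even cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a gate $g$ of $C$, let $s_g$ be the sum of its two neighbours along $C$. Then $y(g)s_g\ge0$. The sum of $s_g$ over either colour class equals the sum of all variables of $C$. Hence every $s_g$ is zero, and both claims follow.

(b) Let the ear join $p$ to $q$ and have $r$ inner gates, and let an arc from $p$ to $q$ have $a$ inner gates. In the colouring of (a), we have $y(q)=(-1)^{a+1}y(p)$. Propagating along the ear gives $y(q)=(-1)^ry(p)$. Thus $r+a+2$ is odd.

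(c) Colour $C$ as in (a), which leaves at most two patterns on its variables. Propagating a value from one end of an odd variable ear contradicts the alternation at the other end. So the gates of such an ear can exclude whichever pattern we choose. Two ears without a common gate could exclude both.

(d) Each replacement changes the number of gates by an odd amount.
\end{proof}

\begin{lemma}\label{lem:mixed}
Let $G$ be a $2$-connected surjective wiring graph, and let $P$ be a mixed ear of an even cycle $C$.
\begin{enumerate}
\item Every major gate of $G$ lies on $C\cup P$.
\item Direct $P$ away from its gate end. Then $C$ can be directed so that the following holds. Let the entry edge of a major gate be its incoming edge on $C$ if the gate lies on $C$, and its incoming edge on $P$ otherwise. Say that a cycle turns at a major gate if it passes through the gate without using the entry edge. Then a cycle of $G$ is even if and only if it has an even number of turns.
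\end{enumerate}
\end{lemma}

\begin{proof}
Colour $C$ alternately. This determines the second vertex of $P$. Propagating along $P$ determines one variable of $C$, and hence all of them. Now all neighbours of all coloured gates are determined. If a major gate $g$ were outside $C\cup P$, we could continue to propagate throughout the connected graph $G-g$, contrary to Lemma \ref{lem:pin}(b). This proves (a).

Continue to propagate throughout $G$, and take the satisfying assignment. Direct $C$ so that each of its gates $g$ is preceded by a variable of value $-y(g)$. The two neighbours of any gate of degree two have opposite values. At a major gate, the neighbour on the entry edge differs from the other two. So along any cycle the value changes at precisely those gates where the cycle does not turn. The number of changes is even, which proves (b).
\end{proof}

\section{The Sharp General Lower Bound for $3$-$3$-MAJORITY-BNs}\label{sec:lower}

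We first treat highly connected wiring graphs (Lemmas \ref{lem:hub}--\ref{lem:caseB} and Proposition \ref{prop:frame}). We then reduce the general case to this one (Theorem \ref{thm:main}) and deduce the bound on control nodes (Corollary \ref{cor:main}).

\begin{definition}
A frame is a wiring graph $G$ that is a subdivision of a $3$-edge-connected cubic multigraph. A thread is the path that replaces one edge of this multigraph. The weight of a thread with $i$ inner vertices is $\min(i,2)$, and $w(G)$ is the total weight of all threads. A hub is a component of the graph obtained from $G$ by deleting all major gates.
\end{definition}

A frame is $2$-connected, and two of its vertices of degree three cannot be separated by deleting two edges. Each thread meets exactly one hub. For a hub $X$, let $w(X)$ be the total weight of the threads meeting $X$, and let the \emph{degree} $d(X)$ be the number of edges from $X$ to major gates.

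\begin{lemma}\label{lem:hub}
In a frame with a major gate, every hub $X$ satisfies $d(X)\ge2$ and $w(X)\ge d(X)-3$. If $X$ is a single variable, then $w(X)=3-d(X)$. If $X$ is not a single variable and $d(X)\le3$, then $w(X)\ge2$.
\end{lemma}

\begin{proof}
There are no bridges, so $d(X)\ge2$. The statement about single variables is immediate. Let $X$ contain $c$ variables of degree three. If $c=0$, then $X$ is the interior of one thread, and all claims are clear.

Let $c\ge1$, and let $t$ threads have both ends in $X$. Each of them contains a gate, so $w(X)\ge t$. Since $t\ge c-1$, we have $d(X)=3c-2t\le t+3$. Now let $d(X)\le3$. If $c\ge2$, then $t\ge2$. If $c=1$ and $X$ is not a single variable, then some thread from this variable to a major gate has a positive even number of inner vertices.
\end{proof}

For the next two lemmas, let $G$ be a surjective frame in which some even cycle contains a major gate. Choose an even cycle $C$ with the \emph{least positive} number $j$ of major gates, and let $o$ be the number of major gates outside $C$. Our aim is to show that $w(G)\ge j+o$.

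Deleting the major gates cuts $C$ into $j$ \emph{segments}. A hub is a \emph{rim hub} if it contains a segment. It is an \emph{outer hub} if it contains the third neighbour of a major gate of $C$. A hub has \emph{type} $(r,\ell)$ if it contains $r$ segments and has degree $2r+\ell$. Its \emph{surplus} is $\sigma(X)=w(X)-r$. In these terms, our aim is
\begin{equation}\label{eq:goal}
\sum_X\sigma(X)\ge o.
\end{equation}
A \emph{tripod} is a hub of type $(0,3)$ that is a single variable. An ear is \emph{plain} if none of its inner vertices is a major gate. We shall use six facts.
\begin{enumerate}[label=(F\arabic*)]
\item A tripod has $\sigma=0$. Every other hub with $r=0$ has $\sigma\ge1$.
\item A hub of type $(1,0)$ or $(1,1)$ has $\sigma=-\ell$ if it is a single variable, and $\sigma\ge1$ otherwise.
\item Every hub has $\sigma\ge r+\ell-3$.
\item If an odd cycle has exactly two major gates and meets two hubs, then these hubs are not both single variables.
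\item A hub with $r\ge2$ contains a plain variable ear joining different segments. Every such ear is odd.
\item Let $Q$ be an odd variable ear with $b$ major gates. Let $R$ be a plain gate ear disjoint from $Q$, with both ends on the same arc between the ends of $Q$. Then $Q$, $R$ and two arcs of $C$ form an even cycle, which omits at most $b$ major gates of $C$.
\end{enumerate}
Facts (F1)--(F3) follow from Lemma \ref{lem:hub}, and (F4) holds because a cycle of length four is even. In (F5), take a shortest path in the hub between different segments; an even ear of this kind would contradict the minimality of $j$. Fact (F6) follows from Lemma \ref{lem:even}(b),(d) and the minimality of $j$. By (F1)--(F3), only hubs of types $(1,1)$ and $(2,0)$ can have negative surplus, and their surplus is at least $-1$.

\begin{lemma}\label{lem:caseA}
If $C$ has a mixed ear, then \eqref{eq:goal} holds.
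\end{lemma}

\begin{proof}
We compute parities by counting turns, as in Lemma \ref{lem:mixed}(b). A plain variable ear forms cycles without turns, so it is even. By (F5), every rim hub contains exactly one segment.

Suppose first that $o=0$. A hub of negative surplus would be a single variable $v$ of $C$, joined by a chord to a gate $g$ of $C$. The chord and the forward arc from $v$ to $g$ form a cycle without turns. This even cycle omits the major gate preceding $v$, contrary to the minimality of $j$. So \eqref{eq:goal} holds.

Now let $o\ge1$. By Lemma \ref{lem:mixed}(a), every mixed ear contains all major gates outside $C$. Call these gates $h_1,\dots,h_o$, in their order along one such ear, starting from its gate end. No mixed ear can bypass any of them. Hence no outer hub is a rim hub, and among the $h_i$, an outer hub can be adjacent only to $h_1$ and a rim hub only to $h_o$. For the same reason, and by $2$-connectivity, every other hub is adjacent to exactly two major gates, which are $h_i$ and $h_{i+1}$ for some $i$.

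Fix $i<o$. Take the union of the hubs between $h_i$ and $h_{i+1}$, and add each of these two gates that sends two edges into the union. Exactly two edges leave the resulting set, so it contains no vertex of degree three. Thus $h_i$ and $h_{i+1}$ are joined through just one hub, which has degree two. It follows that $o\le2$. If $o=2$, then $h_1$ sends two edges to outer hubs and $h_2$ sends two edges to rim hubs.

If $h_1$ sends two edges to outer hubs $X$ and $X'$, then $X\ne X'$. Indeed, if $X=X'$, then these edges lie on a cycle without turns whose only major gate is $h_1$. So $j=1$, and only two edges leave $X\cup\{h_1\}$, which is impossible.

Whenever we study an outer hub $X$ adjacent to $h_1$, we define directions and turns by a mixed ear that enters $h_1$ from $X$.

\medskip\noindent
\emph{Case 1: $h_o$ sends one edge to a rim hub.} Then $o=1$, and $h_1$ is adjacent to two outer hubs $X,X'$ and to one rim hub, with segment $S$. This rim hub has surplus at least $-1$, and no other hub has negative surplus. So we need two further units of surplus.

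If $X$ is not a tripod, it supplies one unit. Suppose that it is a tripod, and let $e$ be either of its two neighbours on $C$. The cycle that runs from $e$ through $X$ and $h_1$ to $S$, and then forward to $e$, has no turns. By the minimality of $j$, it omits at most one major gate of $C$. Hence the two neighbours of $X$ on $C$ are the last two major gates before $S$. The segment between them lies in a hub of type $(1,0)$, which supplies one unit by Lemma \ref{lem:even}(b), (F4) and (F2).

The same argument applies to $X'$. The two units come from different hubs, because no gate of $C$ is adjacent to both $X$ and $X'$.

\medskip\noindent
\emph{Case 2: $h_o$ sends two edges to rim hubs.} Call these hubs $Y,Y'$ and their segments $S,S'$; they may coincide. In this case, exactly $o$ outer hubs are adjacent to $h_1$. Let $X$ be one of them, and let $e$ be a gate of $C$ adjacent to $X$. We claim:
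\begin{quote}
$(*)$ The segment following $e$ is $S$ or $S'$. If $S\ne S'$, then the forward arc from this segment to the other one contains at most $o$ major gates.
\end{quote}
Assume that $S$ comes first after $e$. Let $C'$ run from $e$ through $X$ and the gates $h_i$ into $Y'$, on to $S'$, and then forward to $e$. It has no turns, so it is even. The third edge of $h_o$ begins a mixed ear of $C'$. This ear stays in $Y$ if $Y=Y'$, and otherwise runs through $Y$ to $S$ and forward to $S'$. By Lemma \ref{lem:mixed}(a), no major gate lies between $e$ and $S$. The second assertion of $(*)$ follows from the minimality of $j$.

If $Y=Y'$, then no hub has negative surplus. By $(*)$, each of the $o$ outer hubs adjacent to $h_1$ has degree two, so \eqref{eq:goal} follows from (F1).

Assume from now on that $Y\ne Y'$. Both have type $(1,1)$, and no other hub has negative surplus. Let $Q$ be a variable ear through $Y$, $h_o$ and $Y'$. Its two cycles turn only at $h_o$, so $Q$ is odd. By (F4) and (F2),
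\begin{equation}\label{eq:short}
\sigma(Y)+\sigma(Y')\ge0\quad\text{if an arc between $S$ and $S'$ has exactly one major gate.}
\end{equation}

Let $o=1$. Then \eqref{eq:short} applies by $(*)$, and we are done unless $X$ is a tripod. If it is, its two neighbours on $C$ immediately precede $S$ and $S'$. Let $e$ be the one preceding $S$. A cycle through $e,Y,h_1,X$ turns only at $e$, so $\sigma(Y)\ge1$ by (F4) and (F2). Likewise $\sigma(Y')\ge1$, and \eqref{eq:goal} holds.

Let $o=2$, and let $X,X'$ be the outer hubs adjacent to $h_1$. The hub between $h_1$ and $h_2$ has surplus at least $1$. If an arc between $S$ and $S'$ has exactly one major gate, then at most three major gates of $C$ border $S$ or $S'$. By $(*)$, one of $X,X'$ then has degree two, and \eqref{eq:short} gives \eqref{eq:goal}. So assume that both arcs have at least two major gates.

Suppose that $X$ and $X'$ both have degree two. Since $j\ge4$, there is a third outer hub. If it were a tripod, two of its neighbours would lie on the same arc. The cycle in (F6) would then omit the other arc, although $Q$ has only one major gate. So this hub is not a tripod, and the total surplus is at least $-2+1+3=2$.

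The remaining possibility is that one of the two hubs, say $X$, is adjacent to two gates $e,e'$ of $C$. We show that this cannot happen. By $(*)$, we have $j=4$, and we may write the cyclic order as $e,S,f,e',S',f'$, where $f,f'$ are the other two major gates. One of $f,f'$ is adjacent to $X'$. So is the other, since its outer hub has degree at least two. Let $C''$ be a cycle that passes through
\[
e,\ S,\ f,\ X',\ f',\ S',\ e',\ X
\]
in this order. It turns exactly at $e$ and $e'$, so it is even. The path $Q$ is a variable ear of $C''$, and one of its cycles turns exactly at $h_2,e,e'$. There is a second variable ear of $C''$ through $X,h_1,X'$, and one of its cycles has the major gates $h_1,e,f$ and turns only at $e$. These ears are odd and disjoint, contrary to Lemma \ref{lem:even}(c).
\end{proof}

\begin{lemma}\label{lem:caseB}
If $C$ has no mixed ear, then \eqref{eq:goal} holds.
\end{lemma}

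\begin{proof}
Now $C$ has no chord, and each component of $G-V(C)$ is attached only to gates of $C$ or only to variables of $C$. A component of the first kind contains no major gate $g$. Otherwise, as $G-g$ is connected, Lemma \ref{lem:even}(a) and propagation would determine all neighbours of $g$, contrary to Lemma \ref{lem:pin}(b). Hence the components of the first kind are exactly the outer hubs, and each of them provides a plain gate ear. Let $B$ be the union of the components of the second kind.

Suppose first that $o=0$. By (F5) and Lemma \ref{lem:even}(c), at most one hub contains several segments. If there is none, no surplus is negative. If there is one, it has surplus at least $-1$ and contains a plain odd variable ear with major gates on both of its arcs. By (F6), no outer hub is then a tripod, so \eqref{eq:goal} follows from (F1).

Now let $o\ge1$. The union of $C$ and a gate ear is not light. Hence Lemma \ref{lem:pin}(a),(d) give the first of the following two statements.
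\begin{enumerate}[label=(\roman*)]
\item The gates of $B$ do not pin any variable of $C$.
\item Let $Q$ be a variable ear. Suppose that a path $R$ joins a gate of $Q$ to a variable of $C$, with no edge or inner vertex in $C\cup Q$. Then $Q$ is odd.
\end{enumerate}
To prove (ii), let $u_1,u_2$ be the ends of $Q$, and let $u_3$ be the end of $R$ on $C$. They divide $C$ into arcs $A_1,A_2,A_3$, where $A_i$ avoids $u_i$. Suppose that $Q$ is even. Then $Q\cup A_1\cup A_2$ is an even cycle with the mixed ear $R$, and $Q\cup A_3$ is an even cycle with the mixed ears $R\cup A_1$ and $R\cup A_2$. By Lemma \ref{lem:mixed}(a), none of the three arcs contains a major gate, a contradiction.

Next, $B$ contains no odd cycle. Suppose that $O$ is one. By Menger's theorem there are three edge-disjoint paths from $O$ to $C$, meeting these cycles only at their ends. They are vertex-disjoint because the maximum degree is three. By (i) and Lemma \ref{lem:pin}(c), all three start at gates of $O$. The first two paths therefore form, with the two arcs of $O$ between them, two variable ears of opposite parities. The third path, extended along $O$ if necessary, shows that the even one violates (ii).

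Nor does $B$ contain an even cycle $O$ through a major gate $g$. The third edge of $g$ would begin a path that first meets $O\cup C$ again at some other vertex. If this vertex is on $C$, then Lemma \ref{lem:even}(a) and propagation contradict (i). If it is on $O$, then the path is a gate ear or a mixed ear of $O$, and either one creates an odd cycle in $B$.

Thus no major gate $g$ of $B$ lies on a cycle of $B$. Its three edges lead into three different \emph{branches}, each of which is a component of $B-g$ or a single variable of $C$. By $2$-connectivity, each branch carries a path from $g$ to $C$, which we call a \emph{leg}. By (ii), any two legs of $g$ form an odd variable ear. If $B$ had a second major gate $g'$, we could choose two branches of $g$ avoiding $g'$ and two branches of $g'$ avoiding $g$. Their legs would form two disjoint odd variable ears, contrary to Lemma \ref{lem:even}(c). Hence $o=1$. Similarly, a plain variable ear has no gate in common with the ear formed by some two legs. By (F5) and Lemma \ref{lem:even}(c), every rim hub contains exactly one segment.

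Let the legs end at $u_1,u_2,u_3$, and define $A_1,A_2,A_3$ as above. If the $u_i$ lie in one segment, then its hub has type $(1,3)$, and \eqref{eq:goal} follows from (F3). Assume that they do not.

Then no gate ear has both ends on the same $A_i$. Suppose that one has both ends on $A_1$. With the legs to $u_2,u_3$ and two parts of $A_1$, it forms an even cycle by (F6). The leg to $u_1$, continued along either $A_2$ or $A_3$, is a mixed ear of this cycle. By Lemma \ref{lem:mixed}(a), neither $A_2$ nor $A_3$ contains a major gate, contrary to our assumption.

\medskip\noindent
\emph{Case 1: the $u_i$ lie in exactly two segments.} Only one hub $Y$ can have negative surplus, and it has type $(1,1)$. One of the arcs $A_i$ has no major gate, so every outer hub has degree two. If there are two or more outer hubs, we are done. If there is only one, say $X$, then $j=2$. By Lemma \ref{lem:even}(b) and (F4), $X$ and $Y$ are not both single variables. So $\sigma(X)\ge2$ or $\sigma(Y)\ge1$, and \eqref{eq:goal} holds.

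\medskip\noindent
\emph{Case 2: the $u_i$ lie in three segments.} Every $A_i$ now contains a major gate. Consider a gate ear, with ends on $A_1$ and $A_2$, say. Apply (F6) to it and to the ear formed by the legs to $u_1,u_2$. The resulting cycle omits at most one major gate of $C$, and it already omits one on $A_3$. So the ends of the gate ear border the segment containing $u_3$, and the gate ear forms an odd cycle with this segment.

Two outer hubs would thus give two disjoint odd cycles, through different vertices $u_i$ and $u_{i'}$. The gates of the first pin $u_i$. So do the gates of the second, together with those of the legs to $u_i$ and $u_{i'}$. This contradicts Lemma \ref{lem:pin}(a). Hence there is one outer hub, and $j=3$. There are now four hubs, all of degree three, and (F4) applies to each pair of them. So at most one is a single variable. By Lemma \ref{lem:hub}, $w(G)\ge6>j+o$.
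\end{proof}

\begin{proposition}\label{prop:frame}
A surjective frame $G$ has at most $w(G)$ major gates.
\end{proposition}

\begin{proof}
There is nothing to prove if $G$ has no major gate. If it has exactly one, then its only hub has degree three and is not a single variable, so $w(G)\ge2$. Otherwise, join two major gates by three internally disjoint paths. Two of these paths form an even cycle, and Lemmas \ref{lem:caseA} and \ref{lem:caseB} apply.
\end{proof}

\begin{theorem}\label{thm:main}
Every surjective incomplete $3$-$3$-MAJORITY function $\{\pm1\}^n\to\{\pm1\}^m$ satisfies $m\le3n/4$.
\end{theorem}

\begin{proof}
For a wiring graph $G$ with $m$ gates and $n$ variables, put
\[
\Psi(G)=5m+3n-3|E(G)|.
\]
If all gates are major, then $\Psi(G)=3n-4m$. So it suffices to prove that $\Psi(G)\ge0$ for every surjective wiring graph. Let $G$ be a counterexample with the fewest vertices. Since $\Psi$ is additive over components, $G$ is connected.

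\medskip\noindent
\emph{Step 1: every connected light graph has $\Psi\ge3$.} Consider first a $2$-connected light graph with $c$ variables of degree three and $b$ variables of degree two. Its gates have degree two, so $c$ is even and $\Psi=3c/2+2b$. The only such graphs with $\Psi\le5$ are
\begin{itemize}[itemsep=1pt,topsep=3pt]
\item two variables joined by three paths of length two ($\Psi=3$);
\item the cycle of length four ($\Psi=4$);
\item two variables joined by paths of lengths two, two and four ($\Psi=5$).
\end{itemize}
A single vertex also has $\Psi\ge3$. Deleting the $t$ bridges of a connected light graph increases $\Psi$ by $3t$ and leaves $t+1$ components. Since the maximum degree is at most three, each component is a single vertex or is $2$-connected. The claim follows.

\medskip\noindent
\emph{Step 2: cuts with at most two edges.} If two disjoint connected subgraphs of $G$ are joined by an edge, then at least one of them is light. Otherwise, by Lemma \ref{lem:pin}(d), the gates of each would pin the variable on that edge, contrary to Lemma \ref{lem:pin}(a).

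If $G$ had a bridge, one side would have $\Psi\ge3$ by Step 1 and the other $\Psi\ge0$ by minimality, so that $\Psi(G)\ge0$. Hence $G$ is bridgeless, and therefore $2$-connected. Define the \emph{charge} of a gate as $5-2\deg$ and that of a variable as $3-\deg$. The charges sum to $\Psi(G)$. They equal $1$ on vertices of degree two, $-1$ on major gates and $0$ on variables of degree three.

A \emph{piece} is an induced subgraph that is joined to the rest of $G$ by exactly two edges. Every piece is connected, and its complement is a piece. Exactly one of two complementary pieces is light, since two light sides would give $\Psi(G)\ge3+3-6$.

\medskip\noindent
\emph{Step 3: a light piece $Q$ with more than one vertex has charge at least $2$.} Deleting the bridges of $Q$ splits it into a chain of light pieces, each of which is a single vertex or is $2$-connected. A single-vertex piece has charge $1$, so we may assume that $Q$ is $2$-connected. Its charge is $\Psi(Q)-2-a$, where $a\le2$ is the number of its gates that have a neighbour outside $Q$.

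No such gate lies on an even cycle of $Q$. Otherwise its outside neighbour would be pinned both by the gates of $Q$ and by those of the complement, by Lemmas \ref{lem:even}(a) and \ref{lem:pin}(d). In view of the list in Step 1, this excludes $\Psi(Q)=3$, where all vertices of degree two are gates. It also gives $a=0$ when $\Psi(Q)=4$.

The only remaining way to have charge below $2$ is $\Psi(Q)=5$ and $a=2$, where the two gates in question lie on the path of length four. Their outside neighbours $v,v'$ are distinct, because $G$ is bridgeless and the complement of $Q$ is not light. Some path from $v$ to $v'$ through $Q$ has three gates. Colouring them $y,-y,y$ forbids $x(v)=x(v')=-y$, exactly as a single gate of colour $y$ adjacent to $v$ and $v'$ would. Replacing $Q$ by such a gate therefore preserves surjectivity. It also preserves $\Psi$, which contradicts minimality.

\medskip\noindent
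\emph{Step 4: passing to a frame.} Two disjoint adjacent light pieces cannot be complementary. So they are joined by exactly one edge, and their union is a light piece. Suppose next that two light pieces $Q,Q'$ meet and that neither contains the other. The numbers of edges leaving $Q\setminus Q'$ and $Q'\setminus Q$ sum to at most four. Hence $Q'\setminus Q$ is a light piece adjacent to $Q$, and $Q\cup Q'$ is again a light piece. It follows that the maximal light pieces are pairwise disjoint and non-adjacent. They contain all vertices of degree two, and they do not cover $G$.

In each maximal light piece, keep only one path connecting its two boundary edges. This gives a connected surjective subgraph $G'$, whose vertices of degree three are the vertices of $G$ that lie in no light piece. If two of them could be separated in $G'$ by at most two edges, the same would be true in $G$, and one of them would lie in a light piece. Hence $G'$ is a frame. By Step 3, the charge of each maximal light piece is at least the weight of its thread. Therefore
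\[
\Psi(G)\ge w(G')-\#\{\text{major gates of }G'\}\ge0
\]
by Proposition \ref{prop:frame}. This contradiction proves the theorem.
\end{proof}

\begin{corollary}\label{cor:main}
Every controllable $n$-node $3$-$3$-MAJORITY-BN has at least $n/4$ control nodes. For every $n\ge3$, some $n$-node $3$-$3$-MAJORITY-BN is controllable with fewer than $n/4+8$ control nodes. In particular, $\gamma_3=1/4$.
\end{corollary}

\begin{proof}
Proposition \ref{prop:link}(a) and Theorem \ref{thm:main} give $n-|U|\le3n/4$. For the upper bound, write $n=4q+r$ with $q\ge0$ and $3\le r\le6$. Take a ring of $r$ control nodes in which each node reads three consecutive nodes. If $q\ge1$, add a disjoint copy of the network in Theorem \ref{thm:old} with $k=1$. The union is controllable with at most $q+3+r<n/4+8$ control nodes.
\end{proof}

For comparison, the constant in \cite[Corollary 5.8]{FWC} is
\[
d_3=\frac{2\log_2(4/3)}{28+3\log_2(4/3)}\approx0.0284.
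\]
Like that result, Corollary \ref{cor:main} places no restriction on the control time.

\section{A New Best-Case Upper Bound in Large Degree}\label{sec:upper}

Corollary \ref{cor:main} shows that the fraction $k/(2k+2)$ in Theorem \ref{thm:old} is optimal for $k=1$. In this section, we show that it is far from optimal for large $k$. We start from a small map with integer weights (Lemma \ref{lem:gadget}), remove the weights (Lemmas \ref{lem:register} and \ref{lem:module}), and then raise all arities to $K$ (Theorem \ref{thm:large}).

\begin{lemma}\label{lem:gadget}
For $a_i,b_i,t\in\{\pm1\}$, where $i\in\mathbb Z/3\mathbb Z$, put $s_i=a_i+b_i$. Consider the six linear forms
\begin{equation}\label{eq:forms}
s_i-s_{i+1}+3t+3(a_i-b_i),\qquad s_i-s_{i+1}+3t-3(a_i-b_i).
\end{equation}
Their values are odd, and each of the $64$ sign patterns is attained at a point with $s_0+s_1+s_2\ge0$.
\end{lemma}

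\begin{proof}
If $a_i\ne b_i$, then $|s_i-s_{i+1}+3t|\le5$, so the $i$-th pair of signs is $(a_i,b_i)$. If $a_i=b_i$, then both signs equal $t$, except that both equal $-t$ when $(s_i,s_{i+1})=(-2t,2t)$.

Given a pattern, let $I$ be the set of indices at which its two signs agree, and let $c_i$ be the common sign. For $i\notin I$, let $(a_i,b_i)$ be the required pair, so that $s_i=0$. If all $c_i$ are equal, take $t$ to be their common value (arbitrary if $I$ is empty) and put $s_i=2$ for $i\in I$. Otherwise, there is an index $i$ with $i,i+1\in I$ such that $c_i$ differs from all the other $c_l$. Take $t=-c_i$ and $(s_i,s_{i+1})=(-2t,2t)$, and put $s_{i+2}=2$ if $i+2\in I$.
\end{proof}

\begin{lemma}\label{lem:register}
For every $\eta>0$ there is an integer $M$ such that the following holds for all large $R$. Some set of at most $\eta MR$ variables has subsets $Z_1,\dots,Z_M$ such that every vector of even integers in $[-R,R]^M$ equals $\bigl(\sum_{v\in Z_i}x(v)\bigr)_{i\le M}$ for some $\pm1$ assignment $x$.
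\end{lemma}

\begin{proof}
Let $M$ be odd, and put $\mu=\mathbb E|\xi_1+\dots+\xi_M|/M$ for uniform $\xi\in\{\pm1\}^M$. The second moment of this sum is $M$ and its fourth moment is at most $3M^2$, so H\"older's inequality gives $\mu\ge(3M)^{-1/2}$. Let $D$ be the least even integer with $2^{M-1}\mu D\ge R$. Take a block of $D$ variables for each $\xi$. Let $Z_i$ consist of the blocks with $\xi_i=1$ and of $2^M$ private variables.

For $\epsilon\in\{\pm1\}^M$, the block sums $z_\xi=D\sgn\langle\xi,\epsilon\rangle$ satisfy $\sum_{\xi:\,\xi_i=1}z_\xi=2^{M-1}\mu D\epsilon_i$. By convexity, every point of $[-R,R]^M$ is obtained in this way from real numbers $z_\xi\in[-D,D]$. Round each $z_\xi$ to a nearest even integer. For a target with even coordinates, each coordinate now has an even error of absolute value at most $2^{M-1}$, which the private variables correct. We have used at most $2\sqrt{3M}\,R+(M+2)2^M$ variables, so any odd $M>12/\eta^2$ works.
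\end{proof}

\begin{lemma}\label{lem:module}
For every $\varepsilon>0$ there are an even integer $N$ and a map with $N$ outputs, $N$ main inputs and at most $(1/6+\varepsilon)N$ auxiliary inputs with the following properties. Each output is the majority of an odd number of distinct inputs. Each output vector has a preimage whose main inputs have sum at least $0$, and a preimage whose main inputs have sum at most $0$.
\end{lemma}

\begin{proof}
Take $M$ from Lemma \ref{lem:register} with $\eta=\varepsilon/25$, and let $L$ be a large power of two. At each point $p$ of the affine plane $\mathbb F_L^2$, place a copy of the seven variables of Lemma \ref{lem:gadget} and one output for each of the six forms. The copies of $a_i$ and $b_i$ are the main inputs.

Fix four directions in the plane. For $1\le q\le4$, let $N_q(p)$ be the union of the lines through $p$ in the first $q$ directions, with $p$ removed. For any one of the seven variables $z$, write $z(A)$ for the sum of its copies over a set $A$ of points. Then
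\[
z(N_q(p))=-qz(p)+\sum_\lambda z(\lambda),\qquad
z(\mathbb F_L^2\setminus N_q(p))=qz(p)+z(\mathbb F_L^2)-\sum_\lambda z(\lambda),
\]
where $\lambda$ runs over these $q$ lines.

Each form in \eqref{eq:forms} has five non-zero coefficients, all of absolute value at most four. Let its output at $p$ read the copies of $z$ in $N_q(p)$ if $z$ has coefficient $-q$, and those outside $N_q(p)$ if $z$ has coefficient $q$. Define a \emph{group} to be the set of outputs of one form, either on the whole plane or on one line in one of the four directions. Each output lies in five groups. The sum that it reads equals its form at $p$ plus one error term for each of these groups. The error term of a group $\Gamma$ is the same for all members of $\Gamma$. It is even because $L$ is even, and its absolute value is at most $5|\Gamma|$.

Take $M$ disjoint copies of this structure, so that there are $N=6ML^2$ outputs. For each group $\Gamma$, add new auxiliary inputs as in Lemma \ref{lem:register} with $R=5|\Gamma|$, and let the $i$-th copy of $\Gamma$ also read $Z_i$. The number of added inputs is at most $\eta M\cdot5\cdot30L^2=\varepsilon N$.

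Whatever the values of the other inputs, the added ones can cancel all error terms. The sum read by each output is then the value of its form. This value is odd, so the output has odd arity. Lemma \ref{lem:gadget} gives a preimage of any output vector with non-negative main sum. Negating such a preimage of the opposite vector gives one with non-positive main sum.
\end{proof}

\begin{theorem}\label{thm:large}
For every $\delta>0$ and all sufficiently large odd $K$, there is a surjective incomplete $K$-$K$-MAJORITY function with $n$ inputs and $m$ outputs such that $6/7-\delta\le m/n<1$.
\end{theorem}

\begin{proof}
Fix a map as in Lemma \ref{lem:module}, and let $A$ be its total number of inputs. Put $T=\lfloor(K-A)/N\rfloor-1$. Form two halves. Each half consists of $T$ disjoint copies of the map, $N$ balancing inputs and $A+N$ pairs of padding inputs.

In addition to its own inputs, let every output read all main and balancing inputs of the other half. Its arity is now odd and lies between $K-A-N$ and $K$. Let it also read enough padding pairs of its own half to make the arity exactly $K$. Every input is used by at most $(T+1)N\le K$ outputs.

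Given a target, choose preimages for the copies in each half one at a time. By Lemma \ref{lem:module}, we can keep the running sum of the main inputs in $[-N,N]$. The final sum is even, so the balancing inputs can cancel it. Give the two inputs of each padding pair opposite values. The additional inputs of every output then sum to zero, and the target is attained.

We have $m=2TN$ and $m<n\le(7/6+\varepsilon)m+4A+6N$. Since $T\to\infty$ as $K\to\infty$, and $\varepsilon$ can be taken arbitrarily small, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:large}
For every $\varepsilon>0$ and all sufficiently large odd $K$, some $K$-$K$-MAJORITY-BN is controllable from at most a fraction $1/7+\varepsilon$ of its nodes.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:link}(b) to the function in Theorem \ref{thm:large} with $\delta=\varepsilon/2$.
\end{proof}

\section{Conclusions}\label{sec:concl}

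We have studied how far the general lower bound of \cite{FWC} for regular majority BNs can be improved. In degree three, its constant can be raised from about $0.028$ to $1/4$, and no further. In large degree, it cannot be raised beyond $1/7+o(1)$. Consequently, the construction of \cite{FSAC} is asymptotically optimal in degree three but not in large degree.

Two questions remain open. Firstly, we have not determined $\gamma_K$ for any odd $K\ge5$. Our lower bound uses the fact that one dissenting input of a ternary majority determines the other two, and this fails for larger arities. Secondly, we do not know whether $\gamma_K$ stays bounded away from zero as $K$ grows, and we do not claim that $1/7$ is optimal.

\end{document}
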